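# How many criteria make all solutions of a minimax Boolean programming problem stably efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the vector minimax Boolean programming problem each criterion is a maximum of linear forms over a set $T$ of $k$ permutations of $m$ variables. We ask how many criteria are needed before the costs can be chosen so that every feasible solution is efficient and has positive stability radius. Solutions that are redundant for all costs are excluded. In the linear case two criteria suffice. For an arbitrary set $T$ we prove that $O(k2^k\log m)$ criteria suffice and that $2^{\Omega(k)}$ can be necessary. If $T$ is a group, then $2^{O(\log^7k)}\log m$ criteria suffice, and some groups need $2^{\Omega(\log^2k)}$. Thus the worst-case dependence on $k$ is exponential for sets and quasi-polynomial for groups.

**Keywords:** stability radius, minimax Boolean programming, Pareto set, complete problem, permutation group.

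## 1. Introduction

The stability radius measures how far the data of an optimization problem can move before a given solution stops being optimal. It has been studied for fixed data (see Sotskov et al., 1995) and for randomly perturbed data (Friedlander, 2026). Emelichev, Krichko and Nikulin (2004) considered it for a vector Boolean problem in which each cost row is rearranged in the least favourable way by a permutation from a given set $T$.

A vector problem is called complete if all its feasible solutions are efficient. Such problems are the standard source of large Pareto sets (see Emelichev and Perepelitsa, 1991). With linear criteria completeness is easy to obtain: take a generic cost row and its negative. All stability radii are then positive as well. With minimax criteria this fails, because changing the sign of the costs no longer reverses the order of the solutions.

We ask how many criteria must replace these two. We have not found the question in the literature. The answer depends on whether $T$ is closed under composition. For sets of $k$ permutations the number can be exponential in $k$ (Theorem 3.1). For groups it can exceed every power of $k$ (Theorem 3.2). Our main result is that for every group it is at most quasi-polynomial in $k$, times the logarithm of the number of variables (Theorem 3.3).

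The closest work we know concerns max filtering. When $T$ is a group, a minimax criterion is a max filter in the sense of Cahill et al. (2022), who show that $2m$ generic filters separate the orbits in $\mathbf R^m$. Separation asks only that two orbits receive different values. On Boolean vectors one generic filter does this. We need each orbit to be strictly better than each other orbit in some criterion.

Our lower bounds use the idea that one inequality can cut off only one of many suitably surrounded vertices of the cube (Jeroslow, 1975; Kaibel and Weltge, 2015). The groups in Theorem 3.2 are of the kind used by Kovács and Newman (1988) to construct transitive groups that need many generators. The standard tools in the upper bounds are credited where they are used.

## 2. Statement of the problem

Let $m\ge2$, $N_m=\{1,\dots,m\}$ and $\mathbf E^m=\{0,1\}^m$. Let $T$ be a non-empty set of permutations of $N_m$, and $k=|T|$. A permutation acts on vectors by $(tx)_{t(j)}=x_j$. Put $Tx=\{tx:t\in T\}$ and
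$$f(x,c)=\max_{z\in Tx}c\cdot z,\qquad c\in\mathbf R^m .$$
For $X\subseteq\mathbf E^m$, $|X|>1$, and a matrix $C\in\mathbf R^{n\times m}$ with rows $C_1,\dots,C_n$, the problem $Z^n(C)$ is
$$F(x,C)=(f(x,C_1),\dots,f(x,C_n))\longrightarrow\min_{x\in X}.$$
Its Pareto set is $P^n(C)$. The stability radius $\rho^n(x,C)$ is the supremum of those $\varepsilon>0$ for which $x\in P^n(C+C')$ whenever $\|C'\|_\infty<\varepsilon$. It is $0$ if there is no such $\varepsilon$.

We call $Z^n(C)$ *stably complete* if $P^n(C)=X$ and $\rho^n(x,C)>0$ for all $x\in X$.

If $Tx$ is a proper subset of $Tx'$, then $x'$ is redundant, since no cost row makes it better than $x$. We call $X$ *reduced* if it contains no such pair. When $T$ is a group, the sets $Tx$ are orbits and every $X$ is reduced.

Let $\nu(T)$ be the least number such that, for every reduced $X$, some matrix with at most $\nu(T)$ rows gives a stably complete problem. Our task is to estimate $\nu(T)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

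## 3. Basic results

Call $C$ *separating* if for all $x,x'\in\mathbf E^m$ with $Tx\not\subseteq Tx'$ it has a row $c$ with $f(x,c)>f(x',c)$. Call $C$ *generic* if each of its rows takes distinct values on distinct Boolean vectors.

LEMMA 3.1. *(a) A separating matrix gives a stably complete problem for every reduced $X$.*

*(b) Suppose that some matrix with $n$ rows gives a stably complete problem on $X$. Then there is a generic matrix $C$ with $n$ rows and the following property. If $x,x'\in X$ and $F(x,C)\ne F(x',C)$, in particular if $Tx\cap Tx'=\emptyset$, then $f(x,c)>f(x',c)$ for some row $c$.*

*Proof.* (a) If $Tx=Tx'$, the two solutions tie for all costs. Otherwise each is strictly better than the other in some row, and this survives small perturbations.

(b) A sufficiently small generic perturbation keeps all solutions efficient. If the required row did not exist, $x$ would dominate $x'$. ∎

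THEOREM 3.1. *For every set $T$ of $k$ permutations of $N_m$,*
$$\nu(T)\le\lceil k2^k\ln 2m\rceil .$$
*For every $s\ge1$ there is a set $T$ with $k=4s+2$, $m=2s+4$ and $\nu(T)\ge2^s$.*

*Proof.* Take $n=\lceil k2^k\ln2m\rceil$ independent random vectors $\sigma\in\{-1,1\}^m$. Since $(2m)^k(1-2^{-k})^n<1$, there is an outcome in which every assignment of signs to at most $k$ coordinates occurs in some $\sigma$ (compare Kleitman and Spencer, 1973). Use the rows $c_j=\sigma_j2^{-j}$.

Let $a\in Tx\setminus Tx'$. Each $b\in Tx'$ first differs from $a$ at some coordinate. Choose $\sigma$ with $\sigma_j=2a_j-1$ at all these coordinates. Then $c\cdot a>c\cdot b$ for all $b\in Tx'$, so the matrix is separating.

For the second statement, let the coordinates consist of $s$ pairs and four markers $0,1,2,3$. Let $\tau_l$ exchange the points of the $l$-th pair, and put
$$T=\{\tau_l\pi:\ l\in N_s,\ \pi\in\{\mathrm{id},(01),(123),(13)\}\}\cup\{(123),(13)\}.$$
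For $y\in\mathbf E^s$, let $[y,i]$ have ones at the marker $i$ and at the point of each pair selected by $y$. Let $[i]$ have a single one, at the marker $i$. Write $y^l$ for $y$ with its $l$-th bit changed. Then
$$T[y,0]=\{[y,0]\}\cup\{[y^l,i]:l\in N_s,\ i=0,1\},$$
$$T[y,1]=\{[y,2],[y,3]\}\cup\{[y^l,i]:l\in N_s,\ i=0,1,2,3\},$$
$$T[0]=\{[0],[1]\},\qquad T[2]=\{[2],[3]\}.$$
Let $X$ consist of $[0]$, $[2]$ and all $[y,0]$, $[y,1]$. By comparing weights and cardinalities, the only possible proper inclusion is $T[y,0]\subset T[y',1]$. It does not occur, because among the vectors with marker $0$ both parities of the first argument appear in $T[y,0]$ and only one appears in $T[y',1]$. So $X$ is reduced.

Take $C$ as in Lemma 3.1(b). Since $T[0]$ and $T[2]$ are disjoint, some row has $\max(c_2,c_3)>\max(c_0,c_1)$ on the markers. In that row $f([y,1],c)>f([y,0],c)$ for all $y$.

Hence for each $y$ there is also a row with $f([y,0],c)>f([y,1],c)$. In such a row the maximum over $T[y,0]$ is attained at $[y,0]$, the only vector outside $T[y,1]$, and it exceeds every $c\cdot[y^l,0]$. Thus $y$ selects the more expensive point of every pair. The row determines $y$, so $n\ge2^s$. ∎

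We now pass to groups. Let $\mathcal B_r$ be the space of functions $\mathbf F_2^d\to\mathbf F_2$ of degree at most $r$. Let $G_{d,r}$ be the group of all maps
$$(z,b)\mapsto(z+u,\ b+w(z)),\qquad u\in\mathbf F_2^d,\ w\in\mathcal B_r,$$
of $\mathbf F_2^d\times\mathbf F_2$. It is a transitive 2-group on $m=2^{d+1}$ points, of order $2^d|\mathcal B_r|$.

THEOREM 3.2. *For $0\le r\le d-2$ we have $\nu(G_{d,r})\ge2^{\binom d{r+1}}$. In particular, as $d\to\infty$,*
$$\nu(G_{d,1})\ge k^{(1/8-o(1))\log_2k},\qquad \nu(G_{d,\lfloor d/2\rfloor-1})\ge2^{\Omega(m/\sqrt{\log m})}.$$

*Proof.* Identify a function with the characteristic vector of its graph. Let $\delta_u$ be the indicator function of the point $u$, and let $p\in\mathcal B_{r+1}$. Translation changes $p$ by a member of $\mathcal B_r$. So the orbit of $p$ is $p+\mathcal B_r$, and the orbit of $p+\delta_0$ is
$$\{p'+\delta_u:\ p'\in p+\mathcal B_r,\ u\in\mathbf F_2^d\}.$$
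These orbits are disjoint, since $\delta_u$ has degree $d>r+1$.

Apply Lemma 3.1(b) with $X=\mathbf E^m$. Some row $c$ has $f(p,c)>f(p+\delta_0,c)$. Let $p'\in p+\mathcal B_r$ attain the first maximum. Then $c\cdot p'>c\cdot(p'+\delta_u)$ for every $u$. Thus $(u,p'(u))$ is the more expensive of the points $(u,0)$, $(u,1)$.

The row therefore determines $p'$, and with it the coset $p+\mathcal B_r$. There are $2^{\binom d{r+1}}$ cosets. The two particular bounds follow from $|G_{d,1}|=2^{2d+1}$ and $\binom d{\lfloor d/2\rfloor}=\Theta(2^d/\sqrt d)$. ∎

For the upper bound, fix $k\ge2$ and put $\ell=\lceil\log_2k\rceil+1$. A *pattern* on a set is a function from a subset of it to $\{0,1\}$. We look for a small family of patterns that can distinguish any vector from all translates of an inequivalent vector. The next lemma eliminates a noticeable fraction of those translates.

Its proof compares two translates at a time. This shows that the given vector changes rarely along the edges of a Cayley graph. The vector is then almost constant on an expanding piece of that graph, and the piece has a short description.

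We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $Y_1,\dots,Y_L$ be independent random symmetric $D\times D$ matrices with $0\preceq Y_j\preceq\lambda I$ and $\mathbf EY_j=I$. Then
$$\frac1L\sum_jY_j\succeq\frac12I\quad\text{except with probability at most }De^{-L/(8\lambda)}.\tag{1}$$

LEMMA 3.2. *For every group $G$ of order at most $k$ there is a family $\mathcal P$ of $2^{O(\ell^4)}$ patterns on $G$ with the following property. Let $\alpha,\xi:G\to\{0,1\}$, and put*
$$U_g=\{y\in G:\ \alpha(y)\ne\xi(g^{-1}y)\}.$$
*Let $\Lambda\subseteq G$ be non-empty, with $g\in U_g$ for all $g\in\Lambda$. Then some $p\in\mathcal P$ is a restriction of $\alpha$ whose domain meets $U_g$ for at least $|\Lambda|/(6400\ell)$ elements $g\in\Lambda$.*

*Proof.* Put $\varphi=1/(100\ell)$, $\delta=\varphi/16$ and $L=12000\ell^2$.

*Step 1: nested partitions.* Consider any array $(w_{ij})$, $i\in N_\ell$, $j\in N_L$, of elements of $G$. For disjoint $A,B\subseteq G$, let $e_i(A,B)$ be $1/L$ times the number of pairs $(j,y)$ such that one of $y$, $w_{ij}y$ lies in $A$ and the other in $B$.

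Start with $\mathcal R_0=\{G\}$. Obtain the partition $\mathcal R_i$ from $\mathcal R_{i-1}$ by the usual expander decomposition (see Kannan et al., 2004). While some class $B$ has a subset $A$ with $|A|\le|B|/2$ and $e_i(A,B\setminus A)<\varphi|A|$, split $B$ into $A$ and $B\setminus A$. All choices follow a fixed rule, so $\mathcal R_i$ depends only on the first $i$ rows of the array. Every class $B$ of $\mathcal R_i$ satisfies
$$e_i(A,B\setminus A)\ge\varphi|A|\qquad(A\subseteq B,\ |A|\le|B|/2).\tag{2}$$

Let $b_i(w)$ be the fraction of $y\in G$ for which $y$ and $wy$ lie in the same class of $\mathcal R_{i-1}$ but in different classes of $\mathcal R_i$. Over all stages together, an element belongs to the smaller part of a split at most $\ell$ times. Charging each split to its smaller part gives
$$\sum_{i=1}^{\ell}\frac1L\sum_{j=1}^Lb_i(w_{ij})\le\varphi\ell .\tag{3}$$

*Step 2: a random array.* Choose all $g_{ij},g'_{ij}$ independently and uniformly from $\Lambda$, and put $w_{ij}=g'_{ij}g_{ij}^{-1}$. Let $w$ be an independent element with the same distribution. We show that the partitions rarely separate $y$ from $wy$. The sampling argument is of the kind introduced by Alon and Roichman (1994).

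Condition on the first $i-1$ rows. Let $\Delta_w$ be the matrix of the quadratic form $\sum_y(\psi(y)-\psi(wy))^2$ on $\mathbf R^G$, where the sum is over those $y$ that lie in the same class of $\mathcal R_{i-1}$ as $wy$. Then $0\preceq\Delta_w\preceq4I$. Put $M=\mathbf E_w\Delta_w+\varphi I$ and apply (1) to
$$Y_j=M^{-1/2}(\Delta_{w_{ij}}+\varphi I)M^{-1/2},\qquad\lambda=5/\varphi .$$
Except with probability at most $ke^{-3\ell}$, we obtain
$$\mathbf E_w\Delta_w\preceq\frac2L\sum_j\Delta_{w_{ij}}+\varphi I .$$

Evaluate both sides on the indicator of each class of $\mathcal R_i$ and add. The form $\Delta_w$ contributes $2|G|b_i(w)$, and $I$ contributes $|G|$. Hence
$$\mathbf E_wb_i(w)\le\frac2L\sum_jb_i(w_{ij})+\frac\varphi2 .$$
Since $\ell ke^{-3\ell}\le1/10$, it follows from (3) that with probability at least $9/10$
$$\sum_{i=1}^\ell\mathbf E_wb_i(w)\le\frac52\varphi\ell=\frac1{40}.\tag{4}$$

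*Step 3: a random translation.* Choose $h\in G$ and $g_*\in\Lambda$ uniformly, independently of each other and of the array. Let $R_i$ be the set of $y$ for which $yh$ and $g_*h$ lie in the same class of $\mathcal R_i$. Then $G=R_0\supseteq\dots\supseteq R_\ell$. Right and left multiplications commute, so (2) also holds with $B=R_i$.

Fix an array satisfying (4), and take $g\in\Lambda$ uniformly and independently. The element $gg_*^{-1}$ is distributed as $w$. The element $g_*h$ is uniform on $G$ and independent of $gg_*^{-1}$. So the probability of $g\notin R_\ell$ equals the left side of (4). By Markov's inequality, with conditional probability at least $19/20$,
$$|\Lambda\cap R_\ell|\ge|\Lambda|/2 .\tag{5}$$

*Step 4: a piece on which $\alpha$ is almost constant.* Let $Q_i$ be the largest integer such that $|U_g\cap R_i|\ge Q_i$ for at least $\delta|\Lambda|$ elements $g\in\Lambda$. Call $(i,j)$ *bad* if $|U_g\cap R_{i-1}|>Q_{i-1}$ for $g=g_{ij}$ or for $g=g'_{ij}$.

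The set $R_{i-1}$ is determined by $h$, $g_*$ and the first $i-1$ rows. Given these, the pairs $(i,j)$, $j\in N_L$, are bad independently, each with probability less than $2\delta$. By the scalar Chernoff inequality, more than $4\delta L=\varphi L/4$ of them are bad with probability at most $e^{-2\delta L/3}=e^{-5\ell}$. Since $\ell e^{-5\ell}\le1/10$, we can fix an outcome in which (5) holds and every row has at most $\varphi L/4$ bad pairs.

By (5) and the assumption $g\in U_g$,
$$k\ge Q_0\ge Q_1\ge\dots\ge Q_\ell\ge1 .$$
As $2^\ell>k$, some $i$ has $Q_{i-1}\le2Q_i$. Put $R=R_i$ and $Q=Q_i$. Let $A$ be the smaller of the two level sets of $\alpha$ in $R$, possibly empty.

We estimate $e_i(A,R\setminus A)$. A bad pair $(i,j)$ accounts for at most $2|A|$ values of $y$. For any other pair, write $g=g_{ij}$, $g'=g'_{ij}$ and $y'=w_{ij}y$. Then $g^{-1}y=g'^{-1}y'$, so $\alpha(y)\ne\alpha(y')$ forces $y\in U_g$ or $y'\in U_{g'}$. For $y,y'\in R\subseteq R_{i-1}$ this leaves at most $2Q_{i-1}\le4Q$ values of $y$. By (2),
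$$\varphi|A|\le e_i(A,R\setminus A)\le\frac\varphi2|A|+4Q .$$
Therefore $|A|\le800\ell Q$.

*Step 5: thinning.* Fix a prime $q$ with $k\le q\le2k$ and an injection $\iota:G\to\mathbf Z_q$. For independent uniform $\beta,\gamma\in\mathbf Z_q$, put
$$Z=\{y\in R:\ (\beta\iota(y)+\gamma)\bmod q<\lceil q/Q\rceil\}.$$
The elements of $R$ enter $Z$ pairwise independently (Carter and Wegman, 1979), with a common probability between $1/Q$ and $2/Q$.

Suppose that $|U_g\cap R|\ge Q$. Then $|U_g\cap Z|$ has mean at least $1$ and variance at most its mean, so it is positive with probability at least $1/2$. Also $|A\cap Z|$ has mean at most $1600\ell$, so it exceeds $6400\ell$ with probability at most $1/4$. Averaging over these $g$, we find $\beta,\gamma$ such that $|A\cap Z|\le6400\ell$ and $Z$ meets $U_g$ for at least $\delta|\Lambda|/4=|\Lambda|/(6400\ell)$ elements $g\in\Lambda$.

Take $p=\alpha|_Z$. This pattern is determined by the array, by $h,g_*,i,Q,\beta,\gamma$, by the value of $\alpha$ on $R\setminus A$, and by the set $A\cap Z$. These data take $2^{O(\ell^4)}$ values. Let $\mathcal P$ consist of all patterns defined by such data. It does not depend on $\alpha$, $\xi$ or $\Lambda$. ∎

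LEMMA 3.3. *Let a group $K$ of order at most $k$ act on a set $V$ with $|V|\le k$. There is a family of $2^{O(\ell^7)}$ patterns on $V$ with the following property. Whenever $a,x\in\{0,1\}^V$ lie in different $K$-orbits, some pattern of the family agrees with $a$ and with no $gx$, $g\in K$.*

*Proof.* We begin with the halving argument for witness sets (see Kushilevitz et al., 1996). Start from $Ka\cup Kx$. Repeatedly choose a coordinate on which the remaining vectors differ, and keep the vectors with the rarer value. After at most $\ell$ steps one vector is left. Thus some vector of $Ka\cup Kx$ is distinguished from all the others by a set $J$ of at most $\ell$ coordinates. After applying an element of $K$, we may assume that this vector is $a$ or $x$.

If it is $a$, the pattern $a|_J$ works. There are only $2^{O(\ell^2)}$ patterns of this size.

Suppose that it is $x$. For every $g\in K$ the vector $g^{-1}a$ differs from $x$ on $J$. That is,
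$$a(gv)\ne x(v)\quad\text{for some }v\in J.\tag{6}$$
We build a restriction of $a$ in rounds, starting from the empty pattern. Call $g$ *alive* if $gx$ agrees with the current pattern.

Choose $v\in J$ for which (6) holds for at least a fraction $1/\ell$ of the alive elements, and let $\Lambda$ be the set of those elements. Apply Lemma 3.2 to $K$, with $\alpha(y)=a(yv)$ and $\xi(y)=x(yv)$. Here
$$U_g=\{y:\ a(yv)\ne(gx)(yv)\},$$
and $g\in U_g$ for $g\in\Lambda$ by (6). Extend the current pattern by assigning the value $p(y)=a(yv)$ to $yv$, for each $y$ in the domain of $p$.

The round removes at least a fraction $1/(6400\ell^2)$ of the alive elements. None remain after $6400\ell^3$ rounds. Each round is specified by a pair $(v,p)$, so the final pattern belongs to a fixed family of size $(k|\mathcal P|)^{O(\ell^3)}=2^{O(\ell^7)}$. ∎

THEOREM 3.3. *If $T$ is a group of order $k\ge2$ acting on $N_m$, then*
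$$\nu(T)\le2^{O(\log^7k)}\log m .$$

*Proof.* Let $V_1,\dots,V_\omega$ be the orbits of $T$ on $N_m$. Each has at most $k$ points. We treat them one after another, as in Luks (1982).

Represent a pattern $p$ on $V_r$ by the vector equal to $2p-1$ on its domain and to $0$ elsewhere. Over the Boolean vectors, the corresponding linear form is maximized exactly at those that agree with $p$.

For each $r$, collect the patterns given by Lemma 3.3 for all subgroups of $T$ acting on $V_r$. There are at most $k^\ell$ subgroups. Allowing repetitions, list the resulting vectors as $c^{r,1},\dots,c^{r,H}$, where $H=2^{O(\ell^7)}$ is the same for all $r$.

We also need a superimposed code (Kautz and Singleton, 1964). This is a family $\mathcal S$ of subsets of $N_\omega$ such that, whenever $r\notin I\subseteq N_\omega$ and $|I|\le\ell-1$, some $S\in\mathcal S$ contains $r$ and misses $I$. A random subset of density $1/\ell$ serves a given pair $(r,I)$ with probability at least $1/(e\ell)$, and there are at most $m^\ell$ pairs. So we can take $|\mathcal S|=O(\ell^2\log m)$.

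For each $S\in\mathcal S$ and $u\in N_H$, define a row of $C$ as follows. On $V_r$ it equals $\varepsilon^rc^{r,u}$ if $r\in S$, and $\varepsilon^r(2^j)_{j\in V_r}$ otherwise. Take $\varepsilon>0$ so small that each row compares Boolean vectors lexicographically, by their partial sums on $V_1,\dots,V_\omega$. The number of rows is within the stated bound. It remains to show that $C$ is separating.

Let $Ta\ne Tx$. Put $W_s=V_1\cup\dots\cup V_s$, with $W_0=\emptyset$. Let $r$ be the least index for which $a|_{W_r}$ and $x|_{W_r}$ lie in different orbits. Let $K_s$ be the stabilizer of $a|_{W_s}$, and put
$$I=\{s\in N_{r-1}:\ K_s\ne K_{s-1}\}.$$
The groups $K_s$ decrease, so $|I|\le\log_2k\le\ell-1$. Choose $S\in\mathcal S$ that contains $r$ and misses $I$.

Each vector in the orbit of $a|_{W_{s-1}}$ has exactly $|K_{s-1}:K_s|$ extensions in the orbit of $a|_{W_s}$. For $s<r$ with $s\in S$, the extension is therefore unique. For $s\notin S$, the weights $2^j$ select one extension. By induction on $s$, the common orbit of $a|_{W_{r-1}}$ and $x|_{W_{r-1}}$ contains a vector $b$ that is the unique lexicographic maximizer for all rows $(S,u)$, $u\in N_H$.

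Replace $a$ and $x$ by members of their orbits that extend $b$, and let $K$ be the stabilizer of $b$. The members of the two orbits that extend $b$ are exactly $Ka$ and $Kx$. By the choice of $r$, the restrictions of $a$ and $x$ to $V_r$ lie in different $K$-orbits.

Lemma 3.3 now gives $u$ such that the partial sum of $c^{r,u}$ on $V_r$ is larger at $a$ than at every vector of $Kx$. For the row $c$ indexed by $(S,u)$ we get $f(a,c)>f(x,c)$. Lemma 3.1(a) completes the proof. ∎

## 4. Supplementary remarks

When $|T|=1$ the criteria are linear. The rows $(2^j)$ and $(-2^j)$ form a separating matrix, and one row is not enough by Lemma 3.1(b). Thus $\nu(T)=2$.

The superpolynomial lower bounds come from asking for all solutions at once. For one prescribed solution $x^0$ of a reduced set $X$, $k$ criteria suffice for every $T$. To see this, take $b\in Tx^0$ and call $j$ *branching* if some vector of $Tx^0$ first differs from $b$ at $j$. Put $c_j=(2b_j-1)2^{-j}$ at branching coordinates and $c_j=(1-2b_j)2^{-j}$ elsewhere. Then $f(x^0,c)=c\cdot b$. Use one such row for each $b$.

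If $x\in X$ and $Tx\ne Tx^0$, take $a\in Tx\setminus Tx^0$, and let $b\in Tx^0$ share the longest initial segment with $a$. Their first difference is not branching, so $f(x,c)>f(x^0,c)$ in the row of $b$. Hence $x^0$ is efficient and has positive stability radius.

Our estimates leave a gap. Theorems 3.2 and 3.3 show that the worst-case dependence on the order of a group is quasi-polynomial, but they place the exponent of $\log k$ only between $2$ and $7$. We do not know its true value. The theorems also concern only the positivity of the radii, and give no useful bound on their size relative to $\|C\|_\infty$.

We close with an example showing that the factor $\log m$ cannot be removed, even for $k=2$. Let the coordinates be $(j,0)$ and $(j,1)$, $j\in N_s$, so that $m=2s$. Let $T=\{\mathrm{id},t\}$, where $t$ exchanges the points of every pair. For $i\ne j$, let $x$ have ones at $(i,0),(j,1)$, and let $x'$ have ones at $(i,0),(j,0)$. Writing $d_j=c_{(j,0)}-c_{(j,1)}$, we have
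$$f(x,c)-f(x',c)=\tfrac12\bigl(|d_i-d_j|-|d_i+d_j|\bigr).$$
This is positive exactly when $d_id_j<0$. By Lemma 3.1(b) with $X=\mathbf E^m$, any two of the numbers $d_1,\dots,d_s$ must have opposite signs in some row of a generic matrix. Hence $2^n\ge s$, and $\nu(T)\ge\log_2(m/2)$. Together with Theorem 3.1, this gives $\nu(T)=\Theta(\log m)$ for this group.
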